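# Gain Bounds Motion: A Short Proof of Allocation Ascent for Fixed Smooth Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

SkillSmith (Wei et al., 2026) divides an agent's context window among skills by replicator dynamics. Its allocation-ascent theorem says that, for a fixed utility model, the flow stays in the simplex, raises utility at a rate equal to the fitness variance, and has only stationary limit points. We prove this for every fixed utility that is $C^2$ near the simplex. The proof rests on one inequality: the rate of gain is at least the squared speed. This yields a second monotone quantity, which replaces both LaSalle's principle and Barbălat's lemma. The same inequality proves the discrete companion theorem, because a Hedge step is exactly a replicator step with averaged weights. With exact fitness and the original step-size restriction, the guaranteed gain improves from $1/2$ to $3/4$ of the step size times the variance. Beyond calculus, we use only the basic existence theorem for differential equations. *Every move is paid for by a gain in utility.*

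## 1 Introduction

Replicator dynamics shift a resource toward the alternatives whose fitness is above average. When fitness is the gradient of a utility, that utility rises at a rate equal to the fitness variance (Fisher, 1930; Shahshahani, 1979; Hofbauer and Sigmund, 1998).

Wei et al. (2026) apply this principle to context allocation. Their main guarantee is *allocation ascent* (their Proposition 3.1, proved as Theorem A.2). Their Theorem A.4 is its counterpart for the Hedge update of Freund and Schapire (1997). The variance identity itself is immediate, and the work lies in two other places.

① **Limit points need a separate theorem.** The original proof follows LaSalle (1960) and uses the invariance of $\omega$-limit sets, which rests on continuous dependence on initial data. The usual alternative is the lemma of Barbălat (1959), which requires a uniform-continuity argument over time windows.

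② **The step needs a separate analysis.** The original discrete proof uses a pairwise covariance identity and two exponential estimates, one for the gain and one for the displacement.

We handle both with the inequality $\dot U\ge\|\dot y\|^2$.

**The flow: add the squared speed.** For a suitable constant $K$, the inequality makes $KU+\frac12\|\dot y\|^2$ nondecreasing along with $U$. Both are bounded, so the speed converges, and its limit can only be zero.

**The step: average the weights.** Replacing each share by the logarithmic mean of its old and new values turns a Hedge step into an exact replicator step. The inequality then applies unchanged.

**Contributions.** For a fixed utility that is $C^2$ near the simplex:

① We prove every assertion of allocation ascent, obtaining the limit statement from the convergence of bounded monotone functions.

② We derive the discrete bound from the same lemma, with a better constant under the original step-size restriction.

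Appendix A contains the complete proofs. Appendix B identifies the classical ingredients and compares the known arguments.

## 2 Problem Setup

### 2.1 Shares and Fitness

Let $\Delta=\{y\in\mathbb R^{n+1}_{\ge0}:\sum_{i=0}^n y_i=1\}$. A *face* of $\Delta$ is obtained by requiring some coordinates to vanish. Unmarked norms are Euclidean. For $y\in\Delta$ and $a\in\mathbb R^{n+1}$, write
$$
\operatorname{Var}_y(a)=\sum_i y_i\big(a_i-\langle y,a\rangle\big)^2,\qquad D_a=\max_i a_i-\min_i a_i .
$$

Throughout, $U$ is a fixed $C^2$ function on an open neighborhood of $\Delta$. On that neighborhood, set $f=\nabla U$ and $\bar f=\langle y,f\rangle$. The replicator flow is
$$
\dot y=X(y),\qquad X_i(y)=y_i\,(f_i-\bar f). \tag{1}
$$
A point is *stationary* if $X$ vanishes there. An *$\omega$-limit point* of a solution is a limit of $y(t_k)$ with $t_k\to\infty$. The field $X$ is $C^1$, and we write $J$ for its Jacobian. By compactness, the constants
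$$
K=\max_\Delta\|J\|_2,\qquad L=\max_\Delta\|\nabla^2U\|_2
$$
are finite.

### 2.2 The SkillSmith Utility

The model has a budget $C>0$, costs $c_1,\dots,c_n>0$, main effects $u\in\mathbb R^n$, and a symmetric matrix $\beta$ with zero diagonal. Its utility is
$$
U(y)=\sum_{i=1}^n u_ip_i+\frac12\sum_{i\ne j}\beta_{ij}p_ip_j,\qquad p_i=1-e^{-Cy_i/c_i}. \tag{2}
$$
This function is smooth on $\mathbb R^{n+1}$ and does not depend on the slack share $y_0$. Put $c_{\min}=\min_i c_i$ and $G=\max_i\big(|u_i|+\sum_j|\beta_{ij}|\big)$.

## 3 Gain Bounds Motion

### 3.1 One Inequality

**Lemma 3.1 (gain bounds motion).** *Let $a\in\mathbb R^{n+1}$, $\lambda\in\mathbb R$, and $m_0,\dots,m_n\in[0,1]$. If the numbers $v_i=m_i(a_i-\lambda)$ sum to zero, then*
$$
\langle a,v\rangle=\sum_i m_i(a_i-\lambda)^2\ \ge\ \|v\|^2 .
$$

### 3.2 Ascent Along the Flow

**Theorem 3.2 (allocation ascent).** *Let $U$ be $C^2$ near $\Delta$, and let $y(0)\in\Delta$.*

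1. *Equation (1) has a unique solution for all time. The simplex and all its faces are invariant.*
2. *Along the solution, $\dot U=\operatorname{Var}_y(f)\ge0$, with equality exactly when $y$ is stationary.*
3. *The velocity $\dot y(t)$ tends to zero as $t\to\infty$, and every $\omega$-limit point is stationary.*

### 3.3 Ascent in One Step

The next theorem allows any score vector $a$, so it covers both exact and estimated fitness.

**Theorem 3.3 (Hedge ascent).** *Let $U$ be $C^2$ near $\Delta$. Let $y\in\Delta$, $a\in\mathbb R^{n+1}$, and $\eta>0$ satisfy $\eta(L+D_a)\le2$. Set*
$$
y_i'=\frac{y_ie^{\eta a_i}}{\sum_k y_ke^{\eta a_k}} .
$$
*Then*
$$
U(y')-U(y)\ \ge\ \eta\Big(1-\frac{\eta(L+D_a)}2\Big)\operatorname{Var}_y(a)-\|a-f(y)\|_\infty\|y'-y\|_1 . \tag{3}
$$

**Corollary 3.4 (the SkillSmith model).** *Theorems 3.2 and 3.3 hold for the utility (2). If*
$$
0<\eta\le\min\Big\{\frac1{4L},\ \frac{\log2}{3D_a}\Big\}, \tag{4}
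$$
*where $1/0=\infty$, then*
$$
U(y')-U(y)\ge\tfrac34\,\eta\operatorname{Var}_y(a)-\|a-f(y)\|_\infty\|y'-y\|_1 .
$$
*Moreover, $L\le(C/c_{\min})^2(\|\beta\|_2+G)$, and $D_f\le2CG/c_{\min}$ on $\Delta$.*

The first sentence of the corollary gives Proposition 3.1 and Theorem A.2 of Wei et al. The choice $a=f(y)$ gives their Theorem A.4, and a general $a$ gives their estimated-fitness bound. In the last two results, the constant $3/4$ replaces their $1/2$.

## 4 Conclusion and Limitations

For a fixed $C^2$ utility, one sum of squares gives monotonicity, the equality case, stationarity of limit points, and ascent for small Hedge steps.

**Limitations.** The continuous theorem is classical, and its first two parts are proved here by the textbook steps. The simplification lies in the limit argument and the discrete proof. Compared with a proof that cites LaSalle's principle, the limit argument saves prerequisites rather than printed lines. Like the original theorem, ours asserts neither convergence to a single point nor optimality of limit points. We do not treat the identification, capacity, or interface results of Wei et al.

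## AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## A Theoretical Analysis

We cite one result, the Picard–Lindelöf theorem with continuation (Teschl, 2012, Chapter 2). *A $C^1$ vector field on an open subset of $\mathbb R^d$ has a unique maximal solution through each point. If that solution stays in a compact subset of the domain, it is defined for all time.*

### A.1 The Inequality

*Proof of Lemma 3.1.* Since $\sum_i v_i=0$, we have $\langle a,v\rangle=\sum_i(a_i-\lambda)v_i=\sum_i m_i(a_i-\lambda)^2$. The inequality follows from $m_i\ge m_i^2$. ∎

### A.2 The Flow

*Proof of Theorem 3.2.*

**Invariance.** Along the maximal solution, each of $y_0,\dots,y_n$ and $1-\sum_i y_i$ satisfies an equation $\dot w=\alpha(t)w$. The coefficient $\alpha$ is $f_i-\bar f$ for $y_i$, and $-\bar f$ for the last quantity. Thus $w(t)=w(0)\exp\int_0^t\alpha$ stays positive if it starts positive, and stays zero if it starts at zero. So $\Delta$ and its faces are invariant. Since $\Delta$ is compact, the solution is global.

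**Ascent.** The chain rule and Lemma 3.1, with $a=f$, $m=y$, and $\lambda=\bar f$, give
$$
\dot U=\langle f,\dot y\rangle=\operatorname{Var}_y(f)\ \ge\ \|\dot y\|^2 . \tag{5}
$$
Hence $\dot U\ge0$, and $\dot U=0$ if and only if $\dot y=0$.

**Limit points.** Since $\ddot y=J\dot y$, inequality (5) gives
$$
\frac{d}{dt}\Big(KU+\tfrac12\|\dot y\|^2\Big)=K\dot U+\langle\dot y,J\dot y\rangle\ \ge\ K\big(\dot U-\|\dot y\|^2\big)\ \ge\ 0 . \tag{6}
$$
Both $U$ and $KU+\frac12\|X\|^2$ are therefore nondecreasing along the solution. They are bounded on $\Delta$, so they converge, and hence so does $\|\dot y\|^2$. A positive limit would make $U$ unbounded by (5). Thus $X(y(t))\to0$, and by continuity $X$ vanishes at every $\omega$-limit point. ∎

**A quantitative form.** Let $U_\infty=\lim_{t\to\infty}U(y(t))$. The quantity differentiated in (6) increases to $KU_\infty$, so
$$
\|\dot y(t)\|^2\le2K\big(U_\infty-U(y(t))\big). \tag{7}
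$$

### A.3 The Step

*Proof of Theorem 3.3.* Write the normalizer $\sum_k y_ke^{\eta a_k}$ as $e^{\eta\lambda}$. Then $\lambda$ lies between $\min_i a_i$ and $\max_i a_i$. Define
$$
m_i=\int_0^1 y_i\,e^{s\eta(a_i-\lambda)}\,ds,\qquad v_i=m_i(a_i-\lambda).
$$
Integration gives $y'-y=\eta v$, so $\sum_i v_i=0$. The integrand lies between $y_i$ and $y_i'$, so $m_i\in[0,1]$. It is also at least $y_i(1-s\eta D_a)$, because $e^x\ge1+x$. Hence $m_i\ge(1-\eta D_a/2)\,y_i$.

Lemma 3.1 now gives $\langle a,v\rangle\ge\|v\|^2$ and
$$
\langle a,v\rangle\ \ge\ \Big(1-\frac{\eta D_a}2\Big)\sum_i y_i(a_i-\lambda)^2\ \ge\ \Big(1-\frac{\eta D_a}2\Big)\operatorname{Var}_y(a). \tag{8}
$$
The last step uses $\eta D_a\le2$ and the fact that the mean minimizes the mean squared deviation.

Taylor's theorem on the segment $[y,y']\subset\Delta$ gives
$$
U(y')-U(y)\ \ge\ \eta\langle f(y),v\rangle-\frac{L\eta^2}2\|v\|^2\ \ge\ \eta\Big(1-\frac{\eta L}2\Big)\langle a,v\rangle-\langle a-f(y),\,y'-y\rangle .
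$$
Since $\eta L\le2$, we may insert (8). Then (3) follows from $(1-\frac{\eta L}{2})(1-\frac{\eta D_a}{2})\ge1-\frac{\eta(L+D_a)}{2}$ and Hölder's inequality. ∎

### A.4 Constants of the Model

*Proof of Corollary 3.4.* The utility (2) is smooth, so both theorems apply. Since $(\log2)/3<1/4$, condition (4) implies $\eta(L+D_a)\le1/2$. The bracket in (3) is then at least $3/4$.

The remaining bounds come from differentiating (2), as in Wei et al. For $i,j\ge1$, put $g_i=u_i+\sum_j\beta_{ij}p_j$ and $d_i=(C/c_i)(1-p_i)$. On $\Delta$ we have $|g_i|\le G$ and $0<d_i\le C/c_{\min}$, and
$$
f_i=d_ig_i,\qquad \frac{\partial f_i}{\partial y_j}=d_i\beta_{ij}d_j-\mathbf 1[i=j]\,\frac{C}{c_i}\,d_ig_i .
$$
All derivatives involving $y_0$ vanish. The first formula gives $|f_i|\le CG/c_{\min}$, which bounds $D_f$. The two terms of the Hessian have operator norms at most $(C/c_{\min})^2\|\beta\|_2$ and $(C/c_{\min})^2G$, which bounds $L$. ∎

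## B Related Work

**Replicator dynamics with a potential.** The variance identity goes back to Fisher (1930), and its gradient interpretation to Shahshahani (1979). Hofbauer and Sigmund (1998) and Sandholm (2001) develop the general theory, including the sign-preservation argument for invariance. Inequality (5) is the familiar fact that the Shahshahani metric dominates the Euclidean metric on the simplex. None of these ingredients is new here.

**Stationarity of limit points.** Wei et al. use the invariance argument of LaSalle (1960), as does Benaïm (2014) for more general population dynamics. Written out, that route proves continuous dependence on initial data, deduces that the limit set is invariant, and shows that $U$ is constant on it. Our proof examines a single trajectory and needs none of these steps.

The closest elementary route applies Barbălat's lemma to $\dot U$. Farkas and Wegner (2016) prove that lemma directly, by averaging over a tuned time window and bounding the error with a modulus of continuity. Their estimate bounds $\dot U$ by a multiple of $(U_\infty-U)^{1/2}$. Equation (6) needs no window or modulus, and it gives the linear bound (7) on the squared speed. It does use second derivatives of $U$, which the model (2) has.

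The idea behind (6) is the classical fact that a square-integrable function with square-integrable derivative tends to zero (Desoer and Vidyasagar, 1975). Here (5) reduces that argument to a single differentiation.

**Multiplicative weights and mirror descent.** Standard analyses of the exponential update use relative entropy and Pinsker's inequality (Beck and Teboulle, 2003; Li and Cevher, 2017). Steier (2026) gives a one-step bound of this kind for potentials. Such bounds measure progress by relative entropy, so reaching the variance takes a further estimate. Chok and Vasil (2023) use the variance identity for the flow and analyze its Euler step.

Our weight $m_i$ is the logarithmic mean of $y_i$ and $y_i'$. We borrow this device from the gradient structures of Maas (2011) and Mielke (2011). The quantity $\eta^2\langle a,v\rangle$ equals the symmetrized relative entropy of $y$ and $y'$. Writing it as a weighted sum of squares gives both the displacement bound and the variance bound, without Pinsker's inequality or a covariance identity.
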